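# Sparsity and Fidelity without Independence: Dimension-Free Guarantees for Varimax Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Varimax is used to turn the leading singular vectors of an embedding into sparse concepts. Its guarantees rest on independent loadings, a specific latent model, or a single active concept per observation. We prove a guarantee that needs none of these.

Suppose the rows of a matrix are unit vectors with at most $s$ nonzero coordinates in some orthonormal basis, with arbitrary dependence. Suppose also that the matrix is whitened, or that no direction carries more than an $(\eta/s)^C$ share of its variance. Then, after any globally optimal Varimax rotation, the largest $\exp((s/\eta)^C)$ coordinates of each row retain a $1-\eta$ share of the total energy. Here $C$ is an absolute constant, so the bound involves neither the dimension nor the sample size. Up to the same error, each Varimax concept mixes boundedly many true concepts. We show that a bound exponential in a power of $s/\eta$ is necessary.

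We also give a polynomial-time algorithm with the same guarantee and no variance condition. Finally, we show that Varimax sparsifies the row-rescaled leading singular vectors of any nonnegative matrices whose spectra satisfy a regularity condition that requires no eigengap.

## 1 Introduction

Zhao, Li, Sala and Rohe [1] interpret CLIP embeddings by truncating their singular value decomposition (SVD) and rotating the scores with Varimax [2]. They want an orthogonal concept dictionary that is both sparse and faithful. Their identification theorem assumes independent concept loadings. Yet concepts exclude, contain and accompany one another. The main application in [1] concerns birds and backgrounds that are strongly correlated by design.

Previous guarantees for Varimax are of two kinds. The first is deterministic and treats observations with one active concept [3]. The second allows several active concepts, but assumes independence or a specific latent model [1, 4, 5, 6]. Outside these settings, Varimax can be biased even when the true loadings are sparse [7].

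This leaves open ***the question on which the use of Varimax depends***: if some rotation makes the data sparse, does Varimax? Optimality of the objective does not settle this directly. Rows with $s$ active concepts may give an average fourth-power sum of only $1/s$. A rotation can match that value by concentrating a $1/s$ fraction of the rows and spreading all the others over every coordinate.

We rule this out for whitened data and for data with no dominant direction. For such data, ***Varimax finds a sparse and faithful representation whenever one exists, with a loss that is independent of the dimension***.

| | [3] | [1, 4, 5, 6] | Agnostic dictionary learning [8] | This paper |
|---|---|---|---|---|
| Several active concepts | | ✓ | ✓ | ✓ |
| No probabilistic model | ✓ | | ✓ | ✓ |
| Orthogonal output | ✓ | ✓ | | ✓ |

*Table 1: Scope of the guarantees.*

The paper proceeds as follows.

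- Section 2 defines the sparsity–fidelity curve of a rotation.
- Section 3 adds a step to the usual Varimax iteration that recovers neglected directions.
- Section 4 states the guarantees, the lower bounds, and the application to nonnegative matrices.

All proofs are in the appendix.

## 2 Measuring Sparse Structure under Rotation

### 2.1 Sparsity and Fidelity

Let $X\in\mathbb R^{n\times k}$ have nonzero rows $x_i$. In [1], $X=UD$ is the score matrix of a truncated SVD $UDV^\top$. Let $z$ be the random unit vector that equals $x_i/|x_i|$ with probability proportional to $|x_i|^4$. For unit rows, as under Kaiser normalization, $z$ is a uniformly chosen row. Write $\Sigma=\mathbb E zz^\top$, so that $\operatorname{tr}\Sigma=1$.

**Definition 1 (Sparsity–fidelity curve).** A *dictionary* is a matrix $Y\in\mathbb R^{k\times m}$ with $YY^\top=I_k$. For a vector $y$, let $\operatorname{tail}_s(y)$ be the sum of all but its $\lfloor s\rfloor$ largest squared entries. Define
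$$
\operatorname{err}_Y(s)=\mathbb E\operatorname{tail}_s(Y^\top z),\qquad \operatorname{opt}(s)=\inf_Y\operatorname{err}_Y(s).
$$

Every $R\in O(k)$ is a dictionary. For unit rows, $1-\operatorname{err}_R(s)$ is the mean squared cosine between a row and its reconstruction from $s$ concepts. Allowing $m>k$ covers an orthonormal concept basis $Y_0$ of the original embedding space, by taking $Y=V^\top Y_0$.

**Example 1 (Some mixing is unavoidable).** Split the coordinates into blocks of size $s$, and let $z$ be uniform on the unit sphere of a random block. Then $z$ is $s$-sparse, and its law is unchanged by rotations within blocks. Sparsity alone therefore cannot identify concepts up to permutation.

### 2.2 The Varimax Objective

For $u\in\mathbb R^k$ and $K\in\mathbb R^{k\times k}$, put
$$
T(u)=\mathbb E\langle z,u\rangle^4,\qquad F(K)=\sum_{l=1}^k T(Ke_l),\qquad F^*=\max_{R\in O(k)}F(R).
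$$
With $\Gamma=X^\top X/n$ and $m_4=\frac1n\sum_i|x_i|^4$, the Varimax objective is
$$
v(X,R)=m_4F(R)-\sum_l (R^\top\Gamma R)_{ll}^2 .
$$
A *Varimax rotation* is a global maximizer of $v$. Column signs are immaterial, so $O(k)$ may be replaced by $SO(k)$.

The subtracted sum lies between $(\operatorname{tr}\Gamma)^2/k$ and $\|\Gamma\|_F^2$. Also $m_4\ge(\operatorname{tr}\Gamma)^2$. Hence every Varimax rotation satisfies
$$
F(R)\ge F^*-\gamma(X),\qquad \gamma(X):=\frac{\|\Gamma\|_F^2-(\operatorname{tr}\Gamma)^2/k}{m_4}\le\frac{\lambda_{\max}(\Gamma)}{\operatorname{tr}\Gamma}. \tag{1}
$$
For whitened data, meaning $\Gamma\propto I$, we have $\gamma(X)=0$.

**Example 2 (A dominant direction).** If every row is $\pm e_1$, then $v(X,\cdot)\equiv0$, and completely dense rotations are Varimax rotations. Some condition like the smallness of $\gamma(X)$ is thus needed for $v$. None will be needed for $F$, the quartimax objective.

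## 3 Finding Sparse Concepts

The gradient of $F$ is $4B$, where
$$
B(K)=\mathbb E\,z\big((K^\top z)^{\circ3}\big)^\top
$$
and the cube is entrywise. Write a polar decomposition as $B(K)=SK^+$, with $S=(BB^\top)^{1/2}$ and $K^+\in O(k)$.

The usual SVD iteration is $R\leftarrow R^+$ [5, 9]. It can stall at a dense solution. For example, if the rows are $e_1,\dots,e_k$, then a normalized Hadamard matrix is a fixed point.

We detect such failures by comparing $S$ with $\Sigma$. A subspace on which $S$ is much smaller than $\Sigma$ carries variance but contributes little to the objective. It can be removed cheaply and refilled with better directions.

Given an integer $s\ge1$ and $0<\eta\le1/2$, set
$$
\beta=\frac\eta9,\quad \rho=\frac{\beta^3}{128s},\quad \tau=\frac{\beta\rho^4}{32},\quad \kappa=\frac{\tau^6}{1024},\quad \delta=\Big(\frac\kappa8\Big)^2,\quad \varepsilon=\Big(\frac{\beta\delta}{24}\Big)^2. \tag{2}
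$$
Each of these is at least a fixed power of $\eta/s$.

**Algorithm 1: SVD iteration with refilling**

*Input:* $X$, $s$, $\eta$, and any initial $R\in O(k)$.

1. Compute $B(R)=SR^+$.
2. If $\operatorname{tr}S-F(R)>\varepsilon$, set $R\leftarrow R^+$ and go to step 1.
3. Let $Q$ project onto the positive eigenspace of $\Sigma-S/\delta$. If $\operatorname{tr}(Q\Sigma)\le\beta$, return $R$.
4. Find orthonormal directions with large fourth moments in the range of $Q$ (Lemma 2).
5. Insert them into $R$ to obtain a matrix $K$ (Lemma 3). Set $R\leftarrow K^+$ and go to step 1.

## 4 Theoretical Results: Sparsity, Identification and Lower Bounds

### 4.1 Sparsity and Concept Identification

**Theorem 1 (Varimax preserves sparsity).** There is an absolute constant $C$ such that the following holds. Let $0<\eta\le1/2$, let $1\le s\le t$ be integers, and put
$$
\varepsilon_0=(\eta/s)^C,\qquad N=\exp\big((t/\eta)^C\big).
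$$
Suppose that $\operatorname{opt}(s)\le\eta/100$ and that a dictionary $Y$ has $\operatorname{err}_Y(t)\le\varepsilon_0$. Then every $R\in O(k)$ with $F(R)\ge F^*-\varepsilon_0$ has the following properties.

**(a)** $\operatorname{err}_R(N)\le\eta$.

**(b)** There is a matrix $L\in\mathbb R^{m\times k}$, with at most $N$ nonzero entries in each row and each column, such that
$$
\mathbb E\,|R^\top z-L^\top h(z)|^2\le\eta .
$$
Here $h(z)$ keeps the $t$ entries of $Y^\top z$ of largest magnitude and sets the others to zero.

By (1), this covers every Varimax rotation when $\gamma(X)\le\varepsilon_0$.

If the rows of $XY$ are exactly $s$-sparse, both hypotheses hold with $t=s$, and $h(z)=Y^\top z$. Part (b) then says that, up to error $\eta$, each Varimax concept combines at most $N$ true concepts. Likewise, each true concept is split among at most $N$ Varimax concepts. By Example 1, a conclusion of this form is the most that sparsity can give.

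Having two levels, $s$ and $t$, lets the theorem cover curves that decay arbitrarily slowly.

**Corollary 1.** Let $X_k$ be a sequence of matrices with $\gamma(X_k)\to0$, and let $R_k$ be Varimax rotations. Then
$$
\lim_{s\to\infty}\limsup_{k\to\infty}\operatorname{err}_{R_k}(s)=0
\quad\Longleftrightarrow\quad
\lim_{s\to\infty}\limsup_{k\to\infty}\operatorname{opt}_k(s)=0 .
$$

In this asymptotic sense, if Varimax fails to find sparse concepts, then so does every other rotation.

The proof of Theorem 1 has two parts. First, near-optimality forces $\Sigma\preceq S/\delta$, apart from an error of small trace. Consequently, all contractions that nearly maximize $\langle\cdot,B(R)\rangle$ act on the data almost as $R$ does. Second, in the true coordinates $B(R)$ is close to a matrix of bounded entrywise $\ell_1$ norm. We show that the trace norm of any such matrix is nearly attained by a contraction with approximately sparse rows.

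### 4.2 Computation and Generalization

**Theorem 2 (Polynomial time).** Suppose $\operatorname{opt}(s)\le\eta/100$. Algorithm 1 never decreases $F$ and stops within $(s/\eta)^C$ rounds. Each round uses $\operatorname{poly}(n,k,\log(1/\eta))$ exact arithmetic operations and spectral decompositions. The output satisfies (a) and (b) of Theorem 1 for every $t\ge s$ and every $Y$ with $\operatorname{err}_Y(t)\le\varepsilon_0$. No condition on $\gamma(X)$ is required.

Sparsity carries over to new observations once the sample size is nearly linear in $k$.

**Proposition 1.** Let the rows of $X$ be i.i.d. from any law $\mu$ on the unit sphere, with $k\ge2$, $0<\eta\le1/2$ and $n\ge16\eta^{-2}k\log k$. Fix $N\ge1$, and let $\operatorname{err}^\mu$ denote the error for $z\sim\mu$. With probability at least $1-e^{-2n\eta^2}$,
$$
\operatorname{err}^\mu_R(N/\eta)\le\operatorname{err}_R(N)+3\eta\qquad\text{for all }R\in O(k).
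$$

### 4.3 Reconstruction Error Lower Bounds

**Theorem 3 (An exponential loss occurs).** There are absolute constants $c,C_1>0$ such that the following holds. Let $D\ge C_1$ be a multiple of $8$, let $d\ge C_1D^4$ be a power of two, and put $k=Dd^{D/2}$. There is a matrix $X\in\mathbb R^{k\times k}$ with unit rows, at most $s=d^{C_1}$ nonzero entries per row, and $\gamma(X)\le2/k$, such that
$$
\operatorname{err}_R\Big(\frac{k}{2D}\Big)\ge cD^{-4}
$$
whenever $R\in O(k)$ and $F(R)\ge F^*-1/d$. This includes every Varimax rotation.

Take $\eta=cD^{-4}/2$. Varimax then needs $s^{\Omega(\eta^{-1/4})}$ concepts per row to reach error $\eta$. If also $d\asymp D^4$, this number is $\exp((s/\eta)^{\Omega(1)})$. So, as a function of $s/\eta$, Theorem 1 with $t=s$ is optimal up to the value of $C$.

The tolerance $\varepsilon_0$ must also be polynomially small in $s$.

**Proposition 2.** For powers of two $8\le s\le k$, there is a whitened matrix with unit rows and $\operatorname{err}_I(s)\le7/s$ for which every Varimax rotation satisfies
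$$
\operatorname{err}_R(t)\ge(1-7/s)(1-26ts/k)\qquad\text{for all } t\ge1 .
$$

### 4.4 Singular Vectors of Nonnegative Matrices

Under a spectral contrastive loss, optimal embeddings are determined by the leading singular vectors of a normalized co-occurrence matrix [10, 11]. That matrix is entrywise nonnegative. Together with a regular spectrum, nonnegativity already produces sparse Varimax concepts.

**Assumption 1 (Regular spectrum).** The matrices $A_k$ have singular values $1\ge\sigma_1\ge\sigma_2\ge\cdots$. There are cut levels $c_k\in[\sigma_{k+1},\sigma_k]$, a constant $C_0$ and an integer $r\ge1$ such that:

1. $\inf_kc_k>0$;
2. $\sum_j\sigma_j^r\le C_0k$;
3. $\lim_{h\to0}\limsup_k\frac1k\#\{j:|\sigma_j-c_k|\le h\}=0$.

No eigengap is required. For example, $\sigma_j=\exp(-(j/k)^b)$ qualifies for every $b>0$.

**Theorem 4.** Let $A_k$ be entrywise nonnegative matrices satisfying Assumption 1. Let $U=U^{(k)}$ contain the first $k$ left singular vectors of $A_k$. Let $R_k$ be a Varimax rotation of the matrix with rows $U_i/|U_i|^{1/2}$, with zero rows omitted. Then
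$$
\lim_{s\to\infty}\limsup_{k\to\infty}\ \min_{Z\text{ with }s\text{-sparse rows}}\frac{\|UR_k-Z\|_F^2}{\|U\|_F^2}=0 .
$$

No latent concepts are assumed here. For such embeddings, sparse loadings follow from nonnegativity and the spectrum alone.

## 5 Conclusion

For whitened data, and for data without a dominant direction, Varimax turns the existence of a sparse representation into an explicit one at a dimension-free cost. The concepts may be arbitrarily dependent. The cost is exponential in a power of $s/\eta$ in the worst case, and the same guarantee can be reached in polynomial time.

**Limitations.** The constant $C$ is large, so the bounds are not numerically informative at the dimensions used in [1]. For fixed $\eta$, our lower bound is polynomial in $s$ while our upper bound is exponential in a power of $s$. We do not close this gap. Sparse combinations of atoms from a general overcomplete dictionary need not have sparse loadings in the sense of Definition 1, and are not covered. Theorem 4 concerns exact spectral embeddings, not trained networks.

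# Appendix

## A Glossary

| Symbol | Meaning |
|---|---|
| $\lvert x\rvert$ | Euclidean norm |
| $\Vert\cdot\Vert_p$ | Entrywise $\ell_p$ norm of a vector or matrix |
| $\Vert\cdot\Vert_F$, $\Vert\cdot\Vert_{\rm op}$ | Frobenius and operator norms |
| $\langle K,M\rangle$ | $\operatorname{tr}(K^\top M)$ |
| Contraction | Matrix of operator norm at most one |
| $\Vert M\Vert_*$ | Trace norm, the maximum of $\langle K,M\rangle$ over contractions $K$ |
| Projection | Orthogonal projection |

## B Extended Related Work

**Guarantees for Varimax.** Bernaards and Jennrich [3] treat perfect simple structure, which is the case $s=1$. Rohe and Zeng [4] identify independent leptokurtic factors, and Zhao et al. [1] allow unequal variances. Zhai et al. [5] analyze $F$ for Bernoulli–Gaussian loadings, and Bing et al. [6] analyze a deflation variant. Jin [12] studies the local maxima of the population objective of [5]. Auddy and Yuan [13] study statistical and computational limits for independent components. Where these models hold, they give much sharper recovery than Theorem 1.

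**Dictionary learning without a model.** The closest result in spirit is that of Bhaskara and Tai [8]. They find an approximate sparse factorization by enlarging both the dictionary and the sparsity. Their dictionary is not orthogonal, and their result does not concern Varimax.

**Borrowed techniques.** The greedy search over data points in Lemma 2 adapts an idea from [8]. Lemma 1 is the standard convexity argument for the SVD iteration [5, 9]. Lemma 5 uses the classical method of proving locality of an inverse by polynomial approximation [14]. Theorem 3 uses a clock register, as in the Feynman–Kitaev construction [15].

## C Technical Lemmas

The parameters are those of (2) throughout.

**Lemma 1 (SVD step).** Let $K$ be a $k\times k$ contraction and $B=B(K)$. Then $F(K)=\langle B,K\rangle\le\|B\|_*\le1$, and
$$
F(K')\ge F(K)+4\langle B,K'-K\rangle\quad\text{for all }K'. \tag{3}
$$
In particular, $F(K^+)\ge F(K)+4(\|B\|_*-F(K))\ge F(K)$.

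*Proof.* The identity $F(K)=\langle B,K\rangle$ follows from the definitions. The matrix $B$ is an average of rank-one matrices of norm at most one, so $\|B\|_*\le1$. Inequality (3) is the convexity of $F$. Finally, $\langle B,K^+\rangle=\|B\|_*$. ∎

**Lemma 2 (Finding directions).** Suppose $\operatorname{opt}(s)\le\eta/100$, and let $Q$ be a projection with $\operatorname{tr}(Q\Sigma)\ge\beta$. One can compute in polynomial time orthonormal vectors $u_1,\dots,u_r$ in the range of $Q$ with $\sum_jT(u_j)\ge\tau$.

*Proof.* Let $Q_0$ project onto the eigenvectors of $Q\Sigma Q$ with eigenvalue at least $\beta/(4k)$. Then $\operatorname{tr}(Q_0\Sigma)\ge3\beta/4$.

Consider any projection $P\preceq Q_0$ with $a:=\operatorname{tr}(P\Sigma)\ge\beta/2$. We will compute a unit vector $u$ in its range with
$$
T(u)\ge(\rho^4/8)\,u^\top\Sigma u. \tag{4}
$$
This suffices. Start from $P=Q_0$ and replace $P$ by $P-uu^\top$ until $\operatorname{tr}(P\Sigma)<\beta/2$. The vectors collected have total variance at least $\beta/4$, so their fourth moments sum to at least $\tau$.

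*A good direction exists.* Since $\eta/100<\beta/8$, some dictionary $Y$ has $\operatorname{err}_Y(s)\le a/4$. Let $h$ keep the $s$ largest entries of $Y^\top z$, so that $\|h\|_{4/3}\le s^{1/4}$. Hölder's inequality gives
$$
a=\mathbb E\langle Y^\top Pz,Y^\top z\rangle\le s^{1/4}\big(\mathbb E\|Y^\top Pz\|_4^4\big)^{1/4}+\sqrt{a\operatorname{err}_Y(s)} .
$$
Hence the vectors $p_j=PYe_j$ satisfy $\sum_jT(p_j)\ge a^4/(16s)$. They also satisfy $\sum_jp_j^\top\Sigma p_j=a$.

Some $p_j$ of positive variance therefore has $T(p_j)/p_j^\top\Sigma p_j\ge a^3/(16s)\ge\rho$. As $|p_j|\le1$, normalizing it can only increase this ratio. We obtain a unit vector $u_*$ in the range of $P$ with
$$
T(u_*)\ge\rho v,\qquad v:=u_*^\top\Sigma u_*\in[\beta/(4k),1].
$$

*A data point gives a good direction.* Let $\lambda\in[v,2v]$ be a power of two. Put $A=(P\Sigma P+\lambda I)^{-1}$, $x=Pz$ and $y=\langle z,u_*\rangle$. Then
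$$
y=\langle A^{1/2}x,A^{-1/2}u_*\rangle,\qquad |A^{-1/2}u_*|^2=v+\lambda\le2\lambda .
$$
Also $\mathbb Ey^6\ge(\mathbb Ey^4)^2/\mathbb Ey^2\ge\rho^2v$.

Apply Cauchy–Schwarz to the tensors $\mathbb E\,y^2(A^{1/2}x)^{\otimes4}$ and $(A^{-1/2}u_*)^{\otimes4}$. With primes denoting an independent copy,
$$
\rho^4v^2\le(2\lambda)^4\,\mathbb E\big[y^2y'^2\langle x,Ax'\rangle^4\big]\le16\lambda^4v\max_{x'}T(Ax').
$$
The maximum is over the projected data points. So one of the vectors $g=Ax'$, all of which lie in the range of $P$, has $T(g)\ge\rho^4/(32\lambda^3)$.

Moreover $|g|^2\le\lambda^{-2}$ and $g^\top\Sigma g\le1/(4\lambda)$. Thus $u=g/|g|$ satisfies (4). To find it, try every data point and every power of two $\lambda\in[\beta/(4k),2]$. ∎

**Lemma 3 (Inserting directions).** Let $R\in O(k)$. Let $u_1,\dots,u_r$ be orthonormal with $\sum_jT(u_j)\ge\tau$, and let $P$ project onto their span. One can compute in polynomial time a contraction $K$ with
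$$
F(K)\ge F((I-P)R)+\kappa .
$$

*Proof.* Write $K_0=(I-P)R$.

*Case $r\le\tau k/2$.* The $r$ columns of $K_0$ with the smallest values of $T$ contribute at most $r/k\le\tau/2$ to $F(K_0)$. Replace them by $u_1,\dots,u_r$. The resulting matrix satisfies $KK^\top\preceq(I-P)+P=I$, and $F$ increases by at least $\tau/2\ge\kappa$.

*Case $r>\tau k/2$.* The projection $P'=R^\top PR$ has trace $r$ and diagonal entries in $[0,1]$. So there are $p=\lceil\tau k/4\rceil\le r$ indices $l_1,\dots,l_p$ with $P'_{l_jl_j}\ge\tau/4$. Order the $u_j$ by decreasing $T(u_j)$, so that $\sum_{j\le p}T(u_j)\ge p\tau/r\ge\tau^2/4$.

For independent uniform signs $\xi_j$, set
$$
G=\Big(\sum_{j\le p}\xi_ju_je_{l_j}^\top\Big)P' .
$$
We have $K_0P'=0$, hence $K_0G^\top=0$. We also have $GG^\top\preceq P$. Therefore $K_0+G$ is a contraction.

Since $G$ and $-G$ have the same law, expanding the fourth powers gives $\mathbb E_\xi F(K_0+G)\ge F(K_0)+\mathbb E_\xi F(G)$. Given $\xi_j$, the conditional mean of $Ge_{l_j}$ is $\xi_jP'_{l_jl_j}u_j$. Jensen's inequality then gives
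$$
\mathbb E_\xi F(G)\ge\sum_{j\le p}(P'_{l_jl_j})^4\,T(u_j)\ge\tau^6/1024=\kappa .
$$
Finally, $F(K_0+G)$ is a polynomial of degree four in the signs. Fixing them one at a time by conditional expectations yields a choice at least as good as the average. ∎

Call $R\in O(k)$ *stable* if it meets both stopping conditions of Algorithm 1:
$$
\|B(R)\|_*-F(R)\le\varepsilon\qquad\text{and}\qquad\operatorname{tr}(Q\Sigma)\le\beta .
$$

**Lemma 4 (Progress).** Suppose $\operatorname{opt}(s)\le\eta/100$. If $R$ is not stable, one round of Algorithm 1 increases $F$ by more than $4\varepsilon$.

*Proof.* If the first condition fails, apply Lemma 1.

Otherwise $\operatorname{tr}(Q\Sigma)>\beta$. Let $P\preceq Q$ project onto the span of the vectors from Lemma 2. Since $\Sigma-S/\delta$ is positive on the range of $Q$, we have $\operatorname{tr}(PS)\le\delta\operatorname{tr}(P\Sigma)\le\delta$. Therefore
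$$
\langle B(R),PR\rangle=\langle S^{1/2}R^+,S^{1/2}PR\rangle\le\sqrt{\operatorname{tr}S\cdot\operatorname{tr}(PS)}\le\sqrt\delta=\kappa/8 .
$$
By (3), $F((I-P)R)\ge F(R)-\kappa/2$. Lemmas 3 and 1 now give $F(K^+)\ge F(R)+\kappa/2$, and $\kappa/2>4\varepsilon$. ∎

The next lemma assumes nothing about the conditioning of $M$ or the sizes of its rows. This is what allows arbitrary variances and correlations in Theorem 1.

**Lemma 5 (Nearly sparse contractions attain the trace norm).** Let $M\in\mathbb R^{m\times k}$ and $0<\theta\le1/2$. There are a contraction $K$ and a matrix $L$, both $m\times k$, such that:

1. $\langle K,M\rangle\ge\|M\|_*-5\theta\|M\|_1$;
2. every row of $K-L$ has Euclidean norm at most $\theta$;
3. every row and column of $L$ has at most $\exp(20\theta^{-6})$ nonzero entries.

*Proof.* We may discard the zero rows of $M$. Let $a_j>0$ and $b_l$ be the $\ell_1$ norms of its rows and columns, and put $A=\operatorname{diag}(a_j)$.

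*Pruning.* Form $M_0$ by deleting every entry with $|M_{jl}|\le\theta^2\max(a_j,b_l)$.

The deleted entries with $|M_{jl}|\le\theta^2a_j$ form a matrix whose $j$th row has Euclidean norm at most $\theta a_j$. Its trace norm is thus at most $\theta\|M\|_1$. The other deleted entries obey the same bound, by columns. Hence
$$
\|M-M_0\|_*\le2\theta\|M\|_1. \tag{5}
$$
Each row and column of $M_0$ has at most $\theta^{-2}$ nonzero entries.

*Regularizing each row at its own scale.* Put
$$
G=M_0M_0^\top+\theta^2A^2,\qquad K=G^{-1/2}M_0 .
$$
Then $KK^\top\preceq I$. Operator monotonicity of the square root gives $\operatorname{tr}G^{1/2}\ge\|M_0\|_*$ and $G^{-1/2}\preceq(\theta A)^{-1}$. So
$$
\langle K,M_0\rangle=\operatorname{tr}G^{1/2}-\theta^2\operatorname{tr}(AG^{-1/2}A)\ge\|M_0\|_*-\theta\|M\|_1 .
$$
Two applications of (5) give property 1.

*Locality.* For $x\ge0$, let $\Delta_x=\theta^2A^2+x^2I$ and $H_x=M_0^\top\Delta_x^{-1}M_0$. Then
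$$
K=\frac2\pi\int_0^\infty(G+x^2I)^{-1}M_0\,dx=\frac2\pi\int_0^\infty\Delta_x^{-1}M_0(I+H_x)^{-1}dx. \tag{6}
$$
The matrix $A^{-1}M_0$ has absolute row sums at most $1$ and absolute column sums at most $\theta^{-2}$. Its squared operator norm is therefore at most $\theta^{-2}$. It follows that $0\preceq H_x\preceq\theta^{-4}I$ for every $x$.

Set $\omega=1+\theta^{-4}$ and $p=\lceil2\omega\log(1/\theta)\rceil\le5\theta^{-5}$. The polynomial
$$
q(y)=\frac1\omega\sum_{i<p}\Big(1-\frac{1+y}\omega\Big)^i
$$
differs from $(1+y)^{-1}$ by at most $e^{-p/\omega}\le\theta^2$ on $[0,\theta^{-4}]$. Define $L$ by replacing $(I+H_x)^{-1}$ with $q(H_x)$ in (6). Row $j$ of $K-L$ has norm at most
$$
\frac2\pi\int_0^\infty\frac{a_j\theta^2}{\theta^2a_j^2+x^2}\,dx=\theta ,
$$
which is property 2.

Since $\Delta_x$ is diagonal, $L_{jl}$ vanishes unless $j$ and $l$ are within distance $2p-1$ in the bipartite graph of nonzero entries of $M_0$. That graph has degree at most $\theta^{-2}$. A ball of this radius therefore has at most $\theta^{-4p}\le\exp(20\theta^{-6})$ vertices, which gives property 3. ∎

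## D Deferred Proofs

### D.1 Proof of Theorems 1 and 2

Choose $C$ large enough that $\varepsilon_0\le\varepsilon$. By Lemma 4, every $R$ with $F(R)\ge F^*-\varepsilon_0$ is stable. Since $0\le F\le1$, the same lemma shows that Algorithm 1 reaches a stable rotation within $1/\varepsilon$ rounds. It remains to prove (a) and (b) for stable $R$.

Write $B=B(R)=SR^+$ and $h=h(z)$, and put
$$
M=\mathbb E\,h\big((R^\top z)^{\circ3}\big)^\top,\qquad\theta=\frac{\beta\delta}{40\sqrt t}.
$$
We have $\|h\|_1\le\sqrt t$, and $\|y^{\circ3}\|_1\le1$ for unit $y$. Hence
$$
\|M\|_1\le\sqrt t,\qquad\|Y^\top B-M\|_*\le\mathbb E|Y^\top z-h|\le\sqrt\varepsilon .
$$
Take $K$ and $L$ from Lemma 5, and let $J=YK$, which is a contraction. Since $Y^\top$ is an isometry, $\|Y^\top B\|_*=\|B\|_*$. Therefore
$$
\langle J,B\rangle=\langle K,Y^\top B\rangle\ge\|B\|_*-2\sqrt\varepsilon-5\theta\sqrt t. \tag{7}
$$

Every contraction $J'$ satisfies
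$$
\|S^{1/2}(J'-R^+)\|_F^2=\operatorname{tr}(SJ'J'^\top)+\operatorname{tr}S-2\langle J',B\rangle\le2\big(\|B\|_*-\langle J',B\rangle\big).
$$
Apply this to $J$, using (7), and to $R$, using the first stability condition. We get
$$
\|S^{1/2}(R-J)\|_F^2\le4\varepsilon+8\sqrt\varepsilon+20\theta\sqrt t\le\beta\delta .
$$

Let $E$ be the positive part of $\Sigma-S/\delta$. Then $\Sigma\preceq S/\delta+E$. The second stability condition gives $\operatorname{tr}E\le\operatorname{tr}(Q\Sigma)\le\beta$. As $\|R-J\|_{\rm op}\le2$,
$$
\mathbb E|(R-J)^\top z|^2\le\delta^{-1}\|S^{1/2}(R-J)\|_F^2+4\operatorname{tr}E\le5\beta .
$$

Next, $J^\top z=K^\top Y^\top z$. Property 2 of Lemma 5 gives $|J^\top z-L^\top h|\le|Y^\top z-h|+\theta\|h\|_1$. Combining these bounds,
$$
\big(\mathbb E|R^\top z-L^\top h|^2\big)^{1/2}\le\sqrt{5\beta}+\sqrt\varepsilon+\theta\sqrt t\le3\sqrt\beta=\sqrt\eta .
$$

The vector $L^\top h$ has at most $t\exp(20\theta^{-6})$ nonzero entries. Since $1/\theta$ is bounded by a fixed power of $t/\eta$, this number is at most $N$ when $C$ is large. Both (a) and (b) follow. ∎

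### D.2 Proof of Corollary 1

One direction follows from $\operatorname{opt}_k\le\operatorname{err}_{R_k}$. For the other, fix $\eta$. Choose $s$ with $\limsup_k\operatorname{opt}_k(s)<\eta/100$, and then $t\ge s$ with $\limsup_k\operatorname{opt}_k(t)<(\eta/s)^C$. For all large $k$, Theorem 1 and (1) give $\operatorname{err}_{R_k}(N)\le\eta$, where $N$ does not depend on $k$. ∎

### D.3 Proof of Proposition 1

In this proof $\Sigma=\mathbb E_\mu zz^\top$, the rows are $z_1,\dots,z_n$, and $\mathbb E_n$ is the sample mean. The $\xi_i$ are independent uniform signs. We use two published inequalities.

- *Contraction* [16]. For a 1-Lipschitz function $\psi$ and bounded functions $c,a_i$,
$$
\mathbb E\sup_u\Big[c(u)+\sum_i\xi_i\psi(a_i(u))\Big]\le\mathbb E\sup_u\Big[c(u)+\sum_i\xi_ia_i(u)\Big].
$$
- *Matrix moment bound* [17, Corollary 3.3, iterated]. For a fixed symmetric matrix $H$ and independent bounded symmetric matrices $Z_i$,
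$$
\mathbb E\operatorname{tr}\exp\Big(H+\sum_iZ_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\log\mathbb Ee^{Z_i}\Big).
$$

Let $\psi(x)=\min(x,\eta/N)$ and $\Psi(y)=\sum_l\psi(y_l^2)$. For unit $y$,
$$
\operatorname{tail}_{N/\eta}(y)\le\Psi(y)\le\operatorname{tail}_N(y)+\eta .
$$
So it suffices to show that $\Omega:=\sup_R(\mathbb E_\mu-\mathbb E_n)\Psi(R^\top z)$ is at most $2\eta$ with the stated probability.

Put $\alpha=\eta/4$. Summing over the columns of $R$ and using $\operatorname{tr}\Sigma=1$,
$$
\Omega\le2\alpha+k\sup_{|u|=1}\big[(\mathbb E_\mu-\mathbb E_n)\psi(\langle z,u\rangle^2)-2\alpha u^\top\Sigma u\big].
$$
By symmetrization and contraction, the supremum has expectation at most
$$
\frac2n\,\mathbb E\,\lambda_{\max}\Big(\sum_i\xi_iz_iz_i^\top-n\alpha\Sigma\Big).
$$

We have $\mathbb Ee^{\alpha\xi zz^\top}=I+(\cosh\alpha-1)\Sigma$, whose logarithm is at most $\alpha^2\Sigma$. Apply the matrix moment bound with $H=-n\alpha^2\Sigma$, followed by Jensen's inequality. This bounds the expected largest eigenvalue by $(\log k)/\alpha$. Thus
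$$
\mathbb E\Omega\le2\alpha+\frac{2k\log k}{\alpha n}\le\eta .
$$
Changing one row changes $\Omega$ by at most $1/n$. The bounded differences inequality completes the proof. ∎

### D.4 Proof of Theorem 3

We construct a sparse symmetric matrix $X$ whose absolute value $(X^2)^{1/2}$ has a long tail. We then show that Varimax rotates $X$ close to this absolute value.

**A sparse orthogonal matrix with dense powers.** Work in $\mathbb R^{\mathbb Z_D}\otimes(\mathbb R^d)^{\otimes D/2}$, which has dimension $k$. Let $H_i$ apply the normalized symmetric $d\times d$ Sylvester–Hadamard matrix to tensor factor $i\bmod D/2$. These matrices commute and square to the identity. Define
$$
W(e_i\otimes x)=e_{i+1}\otimes H_ix .
$$
Then $W$ is orthogonal and $W^D=I$. The matrices $W^0,\dots,W^{D-1}$ have disjoint supports. Each row of $W^j$ has exactly $d^{\min(j,D-j)}$ nonzero entries, all of the same magnitude.

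With $A=(W+W^\top)/2$, every real function $g$ on $[-1,1]$ satisfies
$$
g(A)=\sum_{j=0}^{D-1}\hat g_jW^j,\qquad\hat g_j=\frac1D\sum_{i=0}^{D-1}g\Big(\cos\frac{2\pi i}D\Big)\cos\frac{2\pi ij}D .
$$
By Parseval's identity, each row of $g(A)$ has squared norm equal to the mean of $g^2$ over these $D$ points.

**The data.** Fix a small absolute constant $\alpha>0$. Let
$$
p(x)=a\int_0^x(1-u^2)^\ell\,du,
$$
where $a>0$ makes the mean of $p(\cos\phi)^2$ over the circle equal to one. As $\ell\to\infty$, $p/p(1)$ converges boundedly to the sign function. So we may fix $\ell$ with $\max_{[-1,1]}|p|=p(1)\le1+\alpha$. Now $a$ and $\ell$ are absolute constants.

Put $X=p(A)$. For $D>4\ell+2$, the discrete and continuous means of $p^2$ agree, so the rows of $X$ are unit vectors. Each has at most $(4\ell+3)d^{2\ell+1}\le d^{C_1}$ nonzero entries. Since $\|X\|_{\rm op}\le1+\alpha$, (1) gives $\gamma(X)\le2/k\le1/d$.

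Let $Z=|p|(A)$. It is positive semidefinite, has unit rows $Z_i$, and equals $XR_0$ for an orthogonal $R_0$. Its diagonal entries all equal the discrete mean $\mu$ of $|p|$. From $1\le(1+\alpha)\mu$ we get $1-\alpha\le\mu\le1$. Its off-diagonal entries have magnitude at most $d^{-1/2}$.

**The tail of $Z$.** The function $\phi\mapsto|p(\cos\phi)|$ is continuous and piecewise smooth. Its derivative jumps by $2a$ at $\pm\pi/2$ and nowhere else. Integration by parts gives its Fourier coefficients as
$$
-\frac{2a\cos(j\pi/2)}{\pi j^2}+O(|j|^{-3}).
$$
The coefficient $b$ of $W^{D/2}$ in $Z$ is the sum of these over $j\equiv D/2\pmod D$. All such $j$ are multiples of four, so $|b|\ge a/D^2$ for large $D$.

Each row of $Z$ therefore contains $k/D$ entries of equal magnitude and total energy $b^2$. Hence
$$
\operatorname{tail}_{k/(2D)}(Z_i)\ge b^2/2. \tag{8}
$$

**Near-maximizers are close to $Z$.** Let $F(R)\ge F^*-1/d$. Since $F^*\ge F(R_0)\ge\mu^4$, we have $F(R)\ge\mu^4-1/d$.

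The columns of $XR$ have squared norm at most $(1+\alpha)^2<4/3$. So the entries whose square exceeds $2/3$ lie in distinct rows and distinct columns. After permuting columns and changing signs, we may assume that they are positive and on the diagonal.

Write $XR=ZO$ with $O$ orthogonal. Let $y_i$ be the rows of this matrix, and put $\Delta_i=|y_i-Z_i|$. Then
$$
\sum_i(\mu-y_{ii})=\operatorname{tr}Z(I-O)=\tfrac12\|Z^{1/2}(I-O)\|_F^2\ge\frac{\sum_i\Delta_i^2}{2(1+\alpha)}. \tag{9}
$$
Since $|Z_i-e_i|\le\sqrt{2\alpha}$ and $\langle Z_i-y_i,Z_i\rangle=\Delta_i^2/2$, we also have
$$
\big|\mu-y_{ii}-\Delta_i^2/2\big|\le\sqrt{2\alpha}\,\Delta_i. \tag{10}
$$
We claim that, for $\alpha$ small enough and every $i$,
$$
\|y_i\|_4^4\le\mu^4-4\mu^3(\mu-y_{ii})+\Big(2-\frac1{200}\Big)\Delta_i^2+\frac8d. \tag{11}
$$

Suppose first that $\Delta_i\le1/4$. Then (10) gives $|\mu-y_{ii}|\le\Delta_i/4$. By Taylor's theorem,
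$$
y_{ii}^4\le\mu^4-4\mu^3(\mu-y_{ii})+\tfrac38\Delta_i^2 .
$$
Using $(x+y)^4\le8x^4+8y^4$, the other coordinates contribute at most $8/d+8\Delta_i^4\le8/d+\Delta_i^2/2$. This gives (11).

Suppose instead that $\Delta_i>1/4$. Then $|y_i-e_i|\ge1/5$, so $y_{ii}\le0.98$. By our choice of column order and signs, every squared entry of $y_i$ is at most $0.97$. Hence $\|y_i\|_4^4\le0.97$. By (10) and $\Delta_i\le2$, the right side of (11) is at least $1-4/200-O(\sqrt\alpha)\ge0.97$. This proves the claim.

Average (11) over $i$ and use (9). For $\alpha$ small enough,
$$
\mu^4-\frac1d\le F(R)\le\mu^4-\frac1{400k}\sum_i\Delta_i^2+\frac8d .
$$
Thus $\frac1k\sum_i\Delta_i^2\le3600/d$.

The function $\sqrt{\operatorname{tail}}$ is the distance to a set, so it is 1-Lipschitz. By (8),
$$
\sqrt{\operatorname{err}_R\Big(\frac k{2D}\Big)}\ge\frac{|b|}{\sqrt2}-\frac{60}{\sqrt d}\ge\frac a{2D^2}
$$
when $d\ge C_1D^4$ and $C_1$ is large. ∎

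### D.5 Proof of Proposition 2

Let $H$ be a normalized $k\times k$ Hadamard matrix, and split the coordinates into blocks of size $s$. With probability $7/s$, let $z$ be a uniform column of $H$. Otherwise choose a uniform block and fill it with independent entries $\pm s^{-1/2}$.

This law is realized by a finite matrix with unit rows. Both components have second moment $I/k$, so Varimax maximizes $F$. Clearly $\operatorname{err}_I(s)\le7/s$.

For a unit vector $u$, put $a(u)=\|H^\top u\|_\infty^2$. The restriction $u_b$ of $u$ to any block satisfies $|u_b|^2\le2s/k+2(1-a(u))$. Hence
$$
kT(u)\le\frac7s\,a(u)+\frac3s\max_b|u_b|^2\le\frac7s-\frac{1-a(u)}s+\frac6k .
$$
Since $F(H)\ge7/s$, a maximizer $R$ has $\sum_l(1-a(Re_l))\le6s$. So $R=H'+E$, where each column of $H'$ is a signed column of $H$ and $\|E\|_F^2\le12s$.

For $z$ drawn from the block component, $\|H'^\top z\|_\infty^2\le s/k$ and $\mathbb E|E^\top z|^2\le12s/k$. The expected energy in the $t$ largest entries of $R^\top z$ is therefore at most $(2t+24)s/k\le26ts/k$. This component has probability $1-7/s$. ∎

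### D.6 Proof of Theorem 4

Let $P=UU^\top$ and $w_i=P_{ii}$. Let $X$ be the rescaled matrix, with $n$ nonzero rows. Then $z=U_i/\sqrt{w_i}$ with probability $w_i/k$, and $\Sigma=I/k$. The minimum in the theorem equals $\operatorname{err}_{R_k}(s)$.

We have $m_4=k/n$ and $\sum_jP_{ij}^2=w_i$. Summing over nonzero rows,
$$
\gamma(X)\le\frac1{nk}\sum_{i,j}\frac{P_{ij}^2}{\sqrt{w_iw_j}}\le\frac1{nk}\sum_{i,j}\frac{P_{ij}^2}{w_i}=\frac1k .
$$
By Corollary 1, it suffices to bound $\operatorname{opt}_k(s)$. Fix $0<\zeta<1$.

**Approximating the projection.** Choose $0<h\le\inf_kc_k$ so that, for large $k$, at most $\zeta k$ singular values lie within $h$ of $c_k$. Put $a=h\lfloor c_k/h\rfloor>0$. Let $\chi$ equal $0$ below $a$ and $1$ above $a+h$, and be linear in between.

The function $\chi(x)/x^{2r}$ is a continuous function of $x^2$ on $[0,1]$. By the Weierstrass theorem, there is a polynomial $q$ with $|q(x^2)-\chi(x)|\le\sqrt\zeta\,x^{2r}$ on $[0,1]$. With $G=A_kA_k^\top$,
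$$
\|P-q(G)\|_F^2\le2(1+C_0)\zeta k .
$$

Only finitely many values of $a$ occur. So the absolute coefficients of $q$ sum to at most some $\Lambda$ that does not depend on $k$. Every power of $G$ is entrywise nonnegative and has operator norm at most one. Since $\sum_iw_i=k$,
$$
\sum_{i,j}|q(G)_{ij}|\sqrt{w_iw_j}\le\Lambda k .
$$

**Sampling a dictionary.** Draw $m=\lceil k/\zeta\rceil$ independent copies $z_1',\dots,z_m'$ of $z$, and set $W=\sqrt{k/m}\,[z_1',\dots,z_m']$. Replace the $k$ singular values of $W$ by ones to obtain a dictionary $Y$. With expectations over both the sample and $z$,
$$
\mathbb E|(Y-W)^\top z|^2=\tfrac1k\mathbb E\|Y-W\|_F^2\le\tfrac1k\mathbb E\|WW^\top-I\|_F^2\le k/m\le\zeta .
$$

The inner product of normalized rows $i$ and $j$ is $P_{ij}/\sqrt{w_iw_j}$. Splitting $P=q(G)+(P-q(G))$ therefore splits $W^\top z=f+g$, where
$$
\mathbb E\|f\|_1\le\Lambda\sqrt{m/k}\le\Lambda\sqrt{2/\zeta},\qquad\mathbb E|g|^2\le2(1+C_0)\zeta .
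$$

For integer $s$ we have $\operatorname{tail}_s(f)\le\|f\|_1^2/s$. For unit vectors we have $\operatorname{tail}_s\le\sqrt{\operatorname{tail}_s}$. Consequently, for large $k$,
$$
\operatorname{opt}_k(s)\le\mathbb E\sqrt{\operatorname{tail}_s(Y^\top z)}\le\sqrt\zeta+\sqrt{2(1+C_0)\zeta}+\Lambda\sqrt{\frac2{\zeta s}} .
$$
Let $k\to\infty$, then $s\to\infty$, and finally $\zeta\to0$. ∎
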